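\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbf{K}}
\newcommand{\Kde}{\mathbf{KDe}}
\newcommand{\Kdeab}{\mathbf{KDe_{a,b}}}
\newcommand{\Log}{\mathbf{L}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Ba}{\square_a}
\newcommand{\Bb}{\square_b}
\newcommand{\De}{\mathrm{De}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\card}{\mathrm{Card}}

\begin{document}

\title{Optimal lower bounds for Frege proofs in modal logics of density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the unimodal logic of density and the bimodal logic of weak density have theorems with $N$ symbols whose Frege proofs need $2^{\Omega(N)}$ lines. This holds for every finite set of admissible rule schemata, even if all theorems of $\K$ are free. It matches, up to the constant in the exponent, the upper bound given by selective filtration. We also determine how much a substitution rule of bounded nesting can save, and we show that a non-contracting grammar logic needs either at most linearly or at least exponentially many instances of its axioms.
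\end{abstract}

\section*{Introduction}

Let $\Kde$ be $\K+\lozenge p\rightarrow\lozenge\lozenge p$ and let $\Kdeab$ be $\K+\lozenge_ap\rightarrow\lozenge_a\lozenge_bp$. Balbiani and Gasquet~\cite{BG} decide the first logic by a selective filtration and the second by sliding windows; see~\cite{BG4,G26} for later uses of windows. Both procedures may appeal to density exponentially many times. We ask whether a better argument, free to use arbitrary lemmas and additional rules, could avoid this.

Hrube\v{s}~\cite{H07,H09} proved exponential lower bounds for the usual Frege systems of the logics between $\K$ and $\mathbf{S4}$, hence for $\Kde$; see also~\cite{AT}. Je\v{r}\'abek~\cite{J09} extended them to transitive logics of unbounded branching, and showed that the substitution rule gives an exponential speed-up there. These bounds come from monotone circuit complexity. For formulas of size $N$ they have the form $2^{N^{\varepsilon}}$ with $\varepsilon<1$, far from the $2^{O(N)}$ of a filtration. They also assume that the rules are derivable. Rules that are merely admissible have been handled for intuitionistic logic~\cite{MK} and for a family of transitive modal logics~\cite{J06}, through explicit bases of the admissible rules.

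We obtain the following results. The first three hold for both $\Kde$ and $\Kdeab$.
\begin{enumerate}
\item A theorem with $m$ boxed subformulas follows in $\K$ from $2^m$ instances of the density axiom, and $2^{m-2}-1$ instances may be necessary (Sections~\ref{sec:upper} and~\ref{sec:chain}).
\item Some theorems of degree $2$ and size $N$ need $2^{\Omega(N)}$ lines in every Frege or extended Frege system, even one with admissible non-derivable rules (Section~\ref{sec:adm}). In the usual system, $2^{O(N)}$ symbols always suffice. This is our main result, and its proof uses no description of the admissible rules.
\item If the usual system is given a substitution rule, nested at most $k$ deep for a fixed $k$, then the shortest proofs of the hard formulas of item~1 have $\Theta(2^{m/(k+1)})$ lines. With unrestricted nesting, $O(m)$ lines suffice (Section~\ref{sec:subst}).
\item A logic defined by a finite non-contracting grammar needs $2^{\Omega(N)}$ instances of its axioms, unless these all follow from inclusions $\lozenge_cp\rightarrow\lozenge_{c'}p$ of the grammar, in which case $O(N)$ instances suffice (Section~\ref{sec:grammar}).
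\end{enumerate}
All the bounds are unconditional. They concern proofs, and do not bear on the complexity class of the decision problems.

Reducing a logic to $\K$ by finitely many instances of its axioms is the idea behind Kracht's reduction functions~\cite{K01}. Our counting arguments are of the ``fooling set'' kind familiar from communication complexity. The translation in Section~\ref{sec:adm} is a variant of the one with which~\cite{BG} embeds $\K$ into $\Kde$.

\paragraph{Syntax}
Fix a finite set $A$ of modalities. Formulas are built from atoms and $\bot$ with $\neg$, $\wedge$ and $\square_c$ for $c\in A$, and $\top,\vee,\rightarrow,\lozenge_c$ are abbreviations. For a word $w=c_1\ldots c_k$, we write $\square_w$ for $\square_{c_1}\ldots\square_{c_k}$. The \emph{degree} of $\phi$ is its modal depth. As in~\cite{BG}, its \emph{size} $|\phi|$ counts occurrences of symbols, an atom being one symbol. Let $\Sigma(\phi)$ be the set of all $\theta$ such that some $\square_c\theta$ is a subformula of $\phi$, and let $m(\phi)=\card(\Sigma(\phi))$.

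\paragraph{Semantics}
Models are Kripke models with one relation $R_c$ for each $c\in A$. The pairs in $R_c$ are the \emph{$c$-edges}, and $R_w$ is the composition of the relations along the word $w$. A formula is \emph{true in a model} when it holds at all its worlds.

\paragraph{Grammar logics}
A \emph{grammar} $G$ is a finite set of \emph{productions} $(v,w)$, where $v$ and $w$ are nonempty words over $A$. The axiom of $(v,w)$ is $\square_wp\rightarrow\square_vp$, and $\K_G$ is the least normal logic containing these axioms. By Sahlqvist's theorem~\cite{BRV}, $\K_G$ consists of the formulas true in all \emph{$G$-models}, those in which $R_v\subseteq R_w$ for every $(v,w)\in G$.

Throughout, $\Log$ is the logic of the single production $(a,ab)$ over $A=\{a,b\}$, \emph{where $a$ and $b$ may be equal}. Thus $\Log=\Kde$ if $a=b$, and $\Log=\Kdeab$ otherwise. A \emph{midpoint} of an $a$-edge $(x,z)$ is a world $u$ with $xR_au$ and $uR_bz$. A model is \emph{dense} if all its $a$-edges have midpoints. We write $\De(\psi)$ for $\Ba\Bb\psi\rightarrow\Ba\psi$.

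\paragraph{Frege systems}
A rule $\alpha_1,\ldots,\alpha_k/\beta$, with $k\geq0$, is \emph{admissible} in a logic if every substitution that turns all the $\alpha_i$ into theorems turns $\beta$ into a theorem. A \emph{Frege system} for the logic is a finite set of admissible rules. A \emph{proof} is a sequence of formulas, its \emph{lines}, each obtained from earlier ones by a substitution instance of a rule. So axioms and rules are schemata, but substituting into a line already proved is not allowed before Section~\ref{sec:subst}.

An \emph{extended Frege} proof may also introduce definitions $q\leftrightarrow\psi$ of fresh atoms. Replacing the defined atoms by their definitions turns these lines into tautologies and preserves all other inferences. Our lower bounds do not count tautologies, so they apply to extended Frege proofs as well.

\paragraph{Counting instances}
Let $\Hil_G$ be the usual Frege system for $\K_G$. It has finitely many classical axioms, the distribution axioms, modus ponens, necessitation and the axioms of $G$. For $\phi\in\K_G$, let $\delta_G(\phi)$ be the least number of instances of axioms of $G$ in an $\Hil_G$-proof of $\phi$. The instances may have any size and any degree. For $\Log$ we simply write $\Hil$ and $\delta$.

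The logic $\K$ is sound and complete for global consequence~\cite{K99}: $\phi$ follows from $\K\cup\Gamma$ by modus ponens and necessitation if and only if $\phi$ is true in every model in which all members of $\Gamma$ are true. Hence $\delta_G(\phi)$ is the least cardinal of a set $\Gamma$ of instances with the latter property.

\section{Exponential proofs are sufficient}\label{sec:upper}

In this section, $G$ is a fixed grammar whose productions have the form $(c,w)$ with $c\in A$. This covers $\Kde$ and $\Kdeab$.

\begin{proposition}\label{prop:inst}
For all $\phi\in\K_G$, $\delta_G(\phi)\leq\card(G)\cdot2^{m(\phi)}$.
\end{proposition}
\begin{proof}
Let $\Gamma$ consist of the formulas $\square_w\bigvee X\rightarrow\square_c\bigvee X$ for $(c,w)\in G$ and $X\subseteq\Sigma(\phi)$. Let $M$ be a model in which $\Gamma$ is true. For a world $y$, let $X_y$ be the set of members of $\Sigma(\phi)$ that are false at $y$. Define $M'$, with the same worlds and valuation, by
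\[xR'_cy\quad\mbox{if and only if}\quad M,x\not\models\square_c\textstyle\bigvee X_y.\]
Then $R_c\subseteq R'_c$. Moreover, if $xR'_cy$, $\theta\in\Sigma(\phi)$ and $M,x\models\square_c\theta$, then $\theta\notin X_y$. By induction, each subformula of $\phi$ holds at the same worlds in $M$ and in $M'$.

Suppose that $(c,w'c')\in G$, with $c'\in A$, and that $xR'_cy$. By $\Gamma$, we have $M,x\not\models\square_{w'}\square_{c'}\bigvee X_y$. So there is $z$ with $xR_{w'}z$ and $zR'_{c'}y$. Thus $M'$ is a $G$-model, and $\phi$ is true in $M'$, hence in $M$.\qed
\end{proof}

The next proof reads the selective filtration of~\cite{BG} as a derivation.

\begin{proposition}\label{prop:size}
Every $\phi\in\K_G$ has an $\Hil_G$-proof with $2^{O(|\phi|)}$ symbols.
\end{proposition}
\begin{proof}
A \emph{tip} is a set of subformulas of $\phi$ that respects the truth tables of $\bot,\neg,\wedge$. For a tip $t$, let $\hat t$ be the conjunction of its members and of the negations of the other subformulas. Initially, $W$ is the set of all tips, and $sR_ct$ holds when $\square_c\theta\in s$ always implies $\theta\in t$. We shrink this structure while maintaining proofs of
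\[(1)\quad\bigvee_{t\in W}\hat t\qquad\qquad(2)\quad\hat s\rightarrow\square_c\bigvee_{t\in W,\ sR_ct}\hat t\qquad(s\in W,\ c\in A).\]
At the start, these follow from truth tables over the subformulas of $\phi$, by necessitation and distribution. There are two kinds of steps.
\begin{itemize}
\item Suppose that a subformula $\square_c\theta$ is not in $s$, although all $R_c$-successors of $s$ contain $\theta$. Then (2) gives $\hat s\rightarrow\square_c\theta$, hence $\neg\hat s$. We delete $s$.
\item Suppose that $(c,w)\in G$ and $sR_ct$, but not $sR_wt$. Iterating (2) gives $\hat s\rightarrow\square_w\neg\hat t$, and the axiom gives $\hat s\rightarrow\square_c\neg\hat t$. We delete $(s,t)$ from $R_c$.
\end{itemize}
The number of steps and the cost of updating (1) and (2) at each step are polynomial in $2^{|\phi|}$. When no step applies, we have a $G$-model in which a subformula holds at a tip exactly when it belongs to it. So every remaining tip contains $\phi$, and (1) yields $\phi$.\qed
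\end{proof}

\section{Exponentially many instances are necessary}\label{sec:chain}

Let $\gamma_0=\bot$ and, for $i,n\geq1$, let
\[\gamma_i=(\neg q_i\wedge\Bb q_i)\vee((\neg q_i\vee\Bb q_i)\wedge\gamma_{i-1}),\qquad\phi_n=\Ba\gamma_n\rightarrow\Ba\bot.\]
The formula $\gamma_n$ says that the number with binary digits $\Bb q_n,\ldots,\Bb q_1$ is greater than the number with binary digits $q_n,\ldots,q_1$. The formula $\phi_n$ has degree $2$ and size $O(n)$, and $m(\phi_n)=n+2$. To derive it, we use
\[\lambda_i(\psi)=\Ba(\psi\rightarrow\gamma_i)\wedge\Ba(\lozenge_b\psi\rightarrow\psi)\rightarrow\Ba\neg\psi.\]
All formulas $\lambda_0(\psi)$ are instances of one theorem of $\K$, and so are all formulas $\lambda_n(\top)\rightarrow\phi_n$.

\begin{lemma}\label{lem:step}
Let $i\geq1$, $\psi'=\psi\wedge\neg q_i$ and $\psi''=\psi'\wedge\neg\Bb q_i$. Then
\[\lambda_{i-1}(\psi'')\wedge\De(\neg\psi')\wedge\lambda_{i-1}(\psi)\rightarrow\lambda_i(\psi)\]
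is an instance of a theorem of $\K$ that depends neither on $i$ nor on $\psi$.
\end{lemma}
\begin{proof}
We treat $\psi$, $q_i$ and $\gamma_{i-1}$ as atoms. Let $x$ satisfy the three conjuncts on the left, together with $\Ba(\psi\rightarrow\gamma_i)$ and $\Ba(\lozenge_b\psi\rightarrow\psi)$. Note that $\gamma_i\wedge\neg\Bb q_i$ implies $\neg q_i\wedge\gamma_{i-1}$. In particular $x\models\Ba(\psi''\rightarrow\gamma_{i-1})$.

An $a$-successor of $x$ that satisfies $\lozenge_b\psi'$ satisfies $\psi$, $\gamma_i$ and $\neg\Bb q_i$, hence $\psi''$. So $x\models\Ba(\lozenge_b\psi'\rightarrow\psi'')$, and a fortiori $x\models\Ba(\lozenge_b\psi''\rightarrow\psi'')$. Now $\lambda_{i-1}(\psi'')$ gives $\Ba\neg\psi''$, and therefore $\Ba\Bb\neg\psi'$. By $\De(\neg\psi')$, we get $\Ba(\psi\rightarrow q_i)$. Since $\gamma_i\wedge q_i$ implies $\gamma_{i-1}$, we get $\Ba(\psi\rightarrow\gamma_{i-1})$. Finally, $\lambda_{i-1}(\psi)$ gives $\Ba\neg\psi$.\qed
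\end{proof}

\begin{theorem}\label{thm:chain}
For all $n\geq1$, $\phi_n\in\Log$ and $\delta(\phi_n)=2^n-1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step} and induction on $i$, every $\lambda_i(\psi)$ has a proof with at most $2^i-1$ instances of density. So $\delta(\phi_n)\leq2^n-1$.

For the converse, let $T=2^n-1$. Consider the model $C$ with worlds $z_0,\ldots,z_T$ and $u_1,\ldots,u_T$, where $q_n,\ldots,q_1$ spell $j$ in binary at $z_j$ and at $u_j$. Its only edges are the $b$-edges
\[(z_{j-1},z_j),\quad(z_{j-1},u_j),\quad(u_j,u_j),\quad(u_j,z_j)\qquad(1\leq j\leq T).\]
This model is dense, whether or not $a=b$, and $\gamma_n$ holds at $z_j$ for all $j<T$. For $k<T$, let $C_k$ be $C$ with a new world $x_k$ whose $a$-successors are $z_k,\ldots,z_{T-1}$. Then $\phi_n$ is false at $x_k$. Adding $x_k$ does not affect truth at the worlds of $C$.

Suppose that $\De(\psi)$ is not true in $C_k$. It can only fail at $x_k$. Then $\psi$ holds at $z_{k+1},\ldots,z_T$ and fails at $z_k$, which determines $k$ from $\psi$. So any set of fewer than $T$ instances is true in some $C_k$, in which $\phi_n$ is not true.\qed
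\end{proof}

\section{Admissible rules do not avoid the exponential}\label{sec:adm}

Let $n\geq2$ and $\Lambda=\{\pm1,\ldots,\pm n\}$. A \emph{choice} is a subset of $\Lambda$ containing exactly one of $i$ and $-i$ for each $i$. The letters $I,J$ range over the $2^n$ choices. With atoms $e$ and $p_\ell$ for $\ell\in\Lambda$, let $\xi_n$ be
\[\bigwedge_{i=1}^n(\Ba p_i\vee\Ba p_{-i})\wedge\Ba\bigvee_{\ell\in\Lambda}\big(\neg p_\ell\wedge\Bb(e\rightarrow p_\ell)\big)\rightarrow\Ba\Big(e\rightarrow\bigvee_{i=1}^n(p_i\wedge p_{-i})\Big).\]
It has degree $2$ and size $O(n)$.

\begin{lemma}\label{lem:valid}
$\xi_n\in\Log$.
\end{lemma}
\begin{proof}
In a dense model, let $x$ satisfy the antecedent, and let $xR_ay$ with $y\models e$. A midpoint of $(x,y)$ satisfies $\neg p_\ell\wedge\Bb(e\rightarrow p_\ell)$ for some $\ell$. Hence $y\models p_\ell$ and $x\not\models\Ba p_\ell$. So $x\models\Ba p_{-\ell}$, and $y\models p_{-\ell}$.\qed
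\end{proof}

\paragraph{Models with one missing midpoint}
Let $B$ be the following model.
\begin{itemize}
\item For each $\ell\in\Lambda$ it has a world $u_\ell$, where the true atoms are the $p_k$ with $k\neq\ell$.
\item For each choice $I$ it has a world $y_I$, where the true atoms are $e$ and the $p_k$ with $k\in I$.
\item Its only edges are the $b$-edges $(u_\ell,u_\ell)$, and $(u_\ell,y_I)$ for $\ell\in I$.
\end{itemize}
This model is dense. Let $B_J$ be $B$ with a new world $x_J$ whose $a$-successors are $y_J$ and the $u_\ell$ with $\ell\notin J$. Then $x_J$ satisfies $\Ba p_k$ for all $k\in J$, and each of its $a$-successors satisfies $\neg p_\ell\wedge\Bb(e\rightarrow p_\ell)$ for some $\ell\notin J$. So $\xi_n$ is false at $x_J$, because of $y_J$. The only $a$-edge without a midpoint is $(x_J,y_J)$, and any $u_h$ with $h\in J$ would become its midpoint if $x_J$ saw $u_h$.

An admissible rule need not preserve truth in a single model, even a dense one. We therefore replace $B_J$ by a class of models. The class must be large enough to contain the result of deleting certain definable edges from an \emph{arbitrary} dense model. It must also be small enough for all its members to arise in this way, as far as the formulas of a given proof can tell.

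\paragraph{$J$-models}
Fix a finite set $P$ of atoms containing those of $\xi_n$, and an integer $D\geq1$. A formula is \emph{small} if its atoms are in $P$ and its degree is at most $D$. We describe the worlds of $B$ by characteristic formulas, as in~\cite{F75}. Let $\val(z)$ be the conjunction of the literals over $P$ that hold at $z$ in $B$. Put
\begin{align*}
\eta_I&=\val(y_I)\wedge\Ba\bot\wedge\Bb\bot,\qquad\qquad\mu^0_\ell=\val(u_\ell),\\
\mu^{k+1}_\ell&=\val(u_\ell)\wedge\lozenge_b\mu^k_\ell\wedge\bigwedge_{I\ni\ell}\lozenge_b\eta_I\wedge\Bb\Big(\mu^k_\ell\vee\bigvee_{I\ni\ell}\eta_I\Big),
\end{align*}
with the further conjunct $\Ba\bot$ in $\mu^{k+1}_\ell$ if $a\neq b$. By induction on $k$, $\mu^k_\ell$ holds at $u_\ell$ and is implied by $\mu^{k+1}_\ell$. Likewise, a world of any model that satisfies $\mu^k_\ell$ agrees with $u_\ell$ on all formulas over $P$ of degree at most $k$. Let
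\[\kappa_J=\bigwedge_{\ell\notin J}\lozenge_a\mu^D_\ell\wedge\bigwedge_{I\neq J}\Ba\neg\eta_I.\]
We shall use the following fact:
\begin{equation}\tag{$*$}
\mbox{no world satisfies both $\kappa_J$ and a formula $\mu^{k+1}_\ell$.}
\end{equation}
Indeed, $\kappa_J$ requires $a$-successors that falsify $e$ and have $n\geq2$ different valuations over $P$, whereas $\mu^{k+1}_\ell$ allows at most one such valuation.

A \emph{$J$-model} is a model in which every $a$-edge $(x,z)$ meets at least one of these conditions:
\begin{description}
\item[(i)] it has a midpoint;
\item[(ii)] $z\models\mu^D_\ell$ for some $\ell\in\Lambda$;
\item[(iii)] $x\models\kappa_J$ and $z\models\eta_J$.
\end{description}
In particular, $B_J$ is a $J$-model.

\paragraph{Deleting edges}
For the next three lemmas, fix a choice $J$, an element $h\in J$ and an atom $s\notin P$. Let $\omega=s\wedge\mu^{D+1}_h$. For a model $M$, let $M^-$ be obtained by deleting all $a$-edges $(x,z)$ such that $M,x\models\kappa_J$ and $M,z\models\omega$.

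\begin{lemma}\label{lem:into}
Let $M$ be a model.
\begin{enumerate}
\item Each $\eta_I$ holds at the same worlds in $M$ and in $M^-$.
\item If $\mu^k_\ell$ or $\kappa_J$ holds at a world in $M$, then it holds there in $M^-$.
\item If $M$ is dense, then $M^-$ is a $J$-model.
\end{enumerate}
\end{lemma}
\begin{proof}
A world satisfying $\kappa_J$ has, for each $\ell\notin J$, an $a$-edge to a world satisfying $\mu^D_\ell$. These edges are not deleted, because $\ell\neq h$. So a world that loses an edge keeps some $a$-successor, which gives item~1. By $(*)$, a world satisfying $\mu^{k+1}_\ell$ loses no edge. Item~2 follows for $\mu^k_\ell$ by induction on $k$, and then for $\kappa_J$.

For item~3, let $(x,z)$ be an $a$-edge of $M^-$ and let $u$ be a midpoint of it in $M$. If the $a$-edge $(x,u)$ and the $b$-edge $(u,z)$ both survive, then (i) holds. If the $b$-edge $(u,z)$ is deleted, which requires $a=b$, then $M,z\models\omega$, and (ii) holds by item~2.

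If the $a$-edge $(x,u)$ is deleted, then $M,x\models\kappa_J$ and $M,u\models\mu^{D+1}_h$. So in $M$ the world $z$ satisfies $\mu^D_h$ or some $\eta_I$. In the first case (ii) holds. In the second case $\kappa_J$ forces $I=J$, and (iii) holds by items~1 and~2.\qed
\end{proof}

\begin{lemma}\label{lem:onto}
For every $J$-model $N$, there is a dense model $M$, containing the worlds of $N$, such that each of these worlds satisfies the same small formulas in $N$ and in $M^-$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be the sets of worlds of $N$ that satisfy $\kappa_J$ and $\eta_J$ respectively. Let $N_0$ be the disjoint union of $N$ and $B$, with $s$ made false everywhere. Obtain $N_1$ from $N_0$ by adding
\begin{itemize}
\item the $b$-edge $(z,z)$, for each world $z$ of $N$ satisfying some $\mu^D_\ell$;
\item the $a$-edges $(x,u_\ell)$, for $x\in X$ and $\ell\notin J$.
\end{itemize}
The source of each new $c$-edge already has a $c$-successor which, in $N_0$, agrees with the target on all formulas over $P$ of degree less than $D$. For the first kind of edge, take a $b$-successor satisfying $\mu^{D-1}_\ell$. For the second, take an $a$-successor satisfying $\mu^D_\ell$. By induction on formulas, each small formula therefore holds at the same worlds in $N_0$ and in $N_1$.

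Obtain $M$ from $N_1$ by adding one world $u^*$, where the true atoms are $s$ and those true at $u_h$. Add $a$-edges from the worlds of $X$ to $u^*$. Add $b$-edges from $u^*$ to itself, to the $y_I$ with $h\in I$, and to the worlds of $Y$.

The model $M$ is dense. An $a$-edge $(x,z)$ of $N$ keeps its midpoint in case (i), has the midpoint $z$ in case (ii), and has the midpoint $u^*$ in case (iii). The $a$-edges of $B$ have midpoints in $B$. A new $a$-edge either ends at a $b$-reflexive world or, when $a=b$, starts at the reflexive world $u^*$, and that world is a midpoint.

It remains to compute $M^-$. All new edges leave from $u^*$ or from worlds that already had a successor. So each $\eta_I$ holds at the same worlds in $N_0$ and in $M$. Also, $B$ is a generated submodel of $M$. It follows that the worlds of $X$ satisfy $\kappa_J$ in $M$. Since $h\in J$, the world $u^*$ satisfies every $\mu^k_h$. Thus it is the only world satisfying $\omega$, and by $(*)$ it does not satisfy $\kappa_J$. So the deleted edges are exactly those from $X$ to $u^*$, and $N_1$ is a generated submodel of $M^-$.\qed
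\end{proof}

\begin{lemma}\label{lem:rule}
Let $\alpha_1,\ldots,\alpha_k/\beta$ be admissible in $\Log$, and let $\sigma$ be a substitution such that $\sigma\alpha_1,\ldots,\sigma\alpha_k,\sigma\beta$ are small. Suppose that there is $\ell\notin J$ such that $u_\ell$ and $u_h$ agree in $B$ on $\sigma\theta$, for every subformula $\Ba\theta$ of the rule. If all $\sigma\alpha_i$ are true in all $J$-models, then so is $\sigma\beta$.
\end{lemma}
\begin{proof}
Let $\rho$ be the translation that fixes atoms, commutes with all connectives other than $\Ba$, and satisfies
\[\rho(\Ba\psi)=\Ba(\omega\vee\rho(\psi))\wedge(\kappa_J\vee\Ba\rho(\psi)).\]
By induction, $M,x\models\rho(\psi)$ if and only if $M^-,x\models\psi$. Let $\tau$ be the \emph{substitution} that sends each atom $p$ to $\rho(\sigma p)$. We claim that, for all subformulas $\chi$ of the rule, all models $M$ and all worlds $x$,
\begin{equation}\tag{$**$}
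M,x\models\tau\chi\quad\mbox{if and only if}\quad M^-,x\models\sigma\chi.
\end{equation}
The proof is by induction on $\chi$, and only the case $\chi=\Ba\theta$ needs an argument. By the induction hypothesis, the left side says that $M^-,z\models\sigma\theta$ for all $a$-successors $z$ of $x$ in $M$. This implies the right side.

Conversely, assume the right side, and let $(x,z)$ be a deleted edge. By Lemma~\ref{lem:into}, $M^-,z\models\mu^{D+1}_h$ and $M^-,x\models\kappa_J$. So in $M^-$ the world $x$ has an $a$-successor satisfying both $\mu^D_\ell$ and $\sigma\theta$. Since $\sigma\theta$ is small, it holds at $u_\ell$ in $B$. Hence it holds at $u_h$ in $B$, and so at $z$ in $M^-$. This proves $(**)$.

For every dense $M$, the model $M^-$ is a $J$-model by Lemma~\ref{lem:into}, so each $\tau\alpha_i$ is true in $M$ by $(**)$. Thus all $\tau\alpha_i$ are in $\Log$. By admissibility, $\tau\beta\in\Log$. By $(**)$ again, $\sigma\beta$ is true in $M^-$ for every dense $M$. By Lemma~\ref{lem:onto}, it is true in every $J$-model.\qed
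\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be a set of rules admissible in $\Log$, each having at most $g$ subformulas of the form $\Ba\theta$. For $n\geq2$, every derivation of $\xi_n$ from theorems of $\K$ by modus ponens, necessitation and rules of $\mathcal F$ applies rules of $\mathcal F$ at least $2^{n-2^g}$ times.

In particular, in every Frege or extended Frege system for $\Kde$ or $\Kdeab$, proofs of $\xi_n$ have $\Omega(2^n)$ lines.
\end{theorem}
\begin{proof}
Choose $P$ and $D$ so that all lines of the derivation are small. Consider an application of a rule of $\mathcal F$, with substitution $\sigma$. Call $\ell,h\in\Lambda$ equivalent if $u_\ell$ and $u_h$ agree in $B$ on $\sigma\theta$ for every subformula $\Ba\theta$ of the rule. There are at most $2^g$ classes. Say that the application \emph{excludes} the choices that are unions of classes. It excludes at most $2^{2^g}$ choices.

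If there are fewer than $2^{n-2^g}$ applications, then some choice $J$ is never excluded. For each application there are then equivalent $\ell\notin J$ and $h\in J$. The element $h$ depends on the application, but the class of $J$-models does not. By Lemma~\ref{lem:rule}, each application preserves truth in all $J$-models. So do modus ponens and necessitation, and the theorems of $\K$ are true in all models. Hence $\xi_n$ is true in the $J$-model $B_J$, a contradiction.\qed
\end{proof}

Since $|\xi_n|=O(n)$, Proposition~\ref{prop:size} shows that the worst-case length of proofs in $\Hil$ is $2^{\Theta(N)}$ for theorems of size at most $N$. This remains so after adding any finite set of admissible rules.

\section{What substitution saves}\label{sec:subst}

We now allow the \emph{substitution rule}, which infers $\sigma\psi$ from an earlier line $\psi$. The \emph{rank} of a line is the greatest number of substitution steps on a chain of inferences ending at that line. The \emph{nesting} of a proof is the greatest rank of its lines.

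\begin{lemma}\label{lem:elim}
In any Frege system, a proof with $T$ lines and nesting at most $k$ can be turned into a proof without the substitution rule having at most $T^{k+1}$ lines.
\end{lemma}
\begin{proof}
We construct proofs $\pi_j$ without the substitution rule, such that $\pi_j$ has at most $T^{j+1}$ lines and contains all lines of rank at most $j$. The lines of rank $0$ form $\pi_0$. For $\pi_{j+1}$, list in order the lines of rank at most $j+1$, and replace each line $\sigma\psi$ obtained by substitution with the whole of $\sigma\pi_j$. This contains $\sigma\psi$, because $\psi$ has rank at most $j$.\qed
\end{proof}

\begin{theorem}\label{thm:subst}
Let $k\geq0$ and $n\geq2$, and consider proofs of nesting at most $k$.
\begin{enumerate}
\item In every Frege system for $\Log$, such proofs of $\xi_n$ have $\Omega(2^{n/(k+1)})$ lines.
\item In $\Hil$, the least number of lines of such a proof of $\phi_n$ is at least $(2^n-1)^{1/(k+1)}$ and at most $O((k+1)\,2^{n/(k+1)})$.
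\end{enumerate}
The implied constants depend neither on $k$ nor on $n$.
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:elim} and Theorems~\ref{thm:main} and~\ref{thm:chain}.

For the upper bound, let $i\leq j$. By Lemma~\ref{lem:step}, any $\lambda_j(\psi)$ follows from $2^{j-i}$ formulas of the form $\lambda_i(\chi)$ in $O(2^{j-i})$ lines, without the substitution rule. Choose $0=n_0\leq n_1\leq\ldots\leq n_{k+1}=n$ with gaps at most $\lceil n/(k+1)\rceil$, and let $r$ be a new atom. Derive in turn
\[\lambda_{n_1}(r),\ \ldots,\ \lambda_{n_k}(r),\ \lambda_n(\top).\]
The first comes from formulas $\lambda_0(\chi)$, each provable in $O(1)$ lines. Each of the others comes from substitution instances of its predecessor in the list. Then derive $\phi_n$. The nesting is at most $k$, and each of the $k+1$ stages has $O(2^{n/(k+1)})$ lines.\qed
\end{proof}

Taking $k=n-1$, we see that $\phi_n$ has a proof with $O(n)$ lines when substitution is unrestricted, while it needs $2^n-1$ lines without substitution. Up to the constant in the exponent, no larger gap is possible, since removing the substitution steps one after the other at most doubles the number of lines each time.

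\section{A dichotomy for non-contracting grammars}\label{sec:grammar}

A grammar $G$ is \emph{non-contracting} if $|v|\leq|w|$ for all $(v,w)\in G$. Let $\preceq$ be the least preorder on $A$ containing the productions of $G$ whose two sides are single letters. Extend $\preceq$ letter by letter to words of equal length. A production $(v,w)$ is \emph{inert} if $v\preceq w$.

\begin{lemma}\label{lem:inert}
If all productions of $G$ are inert, then $\delta_G(\phi)\leq\card(G)\cdot m(\phi)$ for all $\phi\in\K_G$.
\end{lemma}
\begin{proof}
Let $\square_{c'}\theta\rightarrow\square_c\theta$ be true in $M$ for all $\theta\in\Sigma(\phi)$ and all $(c,c')\in G$ with $c,c'\in A$. Replace each $R_{c'}$ by $\bigcup_{c\preceq c'}R_c$. This does not change the truth of the subformulas of $\phi$, and the result is a $G$-model. So $\phi$ is true in $M$.\qed
\end{proof}

\begin{lemma}\label{lem:active}
If $G$ is non-contracting and has a production that is not inert, then there are $\zeta_n\in\K_G$, of bounded degree and size $O(n)$, with $\delta_G(\zeta_n)\geq2^n$.
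\end{lemma}
\begin{proof}
A production that is not inert has a right side of length at least $2$. Choose such a production $(v,w)$ with $k=|v|$ least. Write $v=cv'$ and $w=c'w'$ with $c,c'\in A$. Let $\beta_\ell=\square_{c'}p_\ell\wedge\square_c(e\rightarrow\square_{v'}p_\ell)$, and let $\zeta_n$ be
\begin{multline*}
\bigwedge_{i=1}^n(\beta_i\vee\beta_{-i})\wedge\square_{c'}\bigvee_{\ell\in\Lambda}\big(\neg p_\ell\wedge\square_{w'}(e\rightarrow p_\ell)\big)\\
\rightarrow\square_c\Big(e\rightarrow\square_{v'}\big(e\rightarrow\bigvee_{i=1}^n(p_i\wedge p_{-i})\big)\Big).
\end{multline*}
In a $G$-model, let $x$ satisfy the antecedent, and let $xR_cx'R_{v'}y$ with $e$ true at $x'$ and $y$. There is $u$ with $xR_{c'}uR_{w'}y$, and $u\models\neg p_\ell\wedge\square_{w'}(e\rightarrow p_\ell)$ for some $\ell$. Then $y\models p_\ell$. Moreover $\beta_\ell$ fails at $x$, so $\beta_{-\ell}$ holds there and $y\models p_{-\ell}$. Hence $\zeta_n\in\K_G$.

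For a choice $J$, define $M_J$ as follows. Take the model $B$ of Section~\ref{sec:adm} and put each of its edges in every relation. Add worlds $x_0,\ldots,x_{k-1}$ with the valuation of $y_J$, and let $x_k=y_J$. For $\ell\notin J$, put $(x_0,u_\ell)$ in every relation. For $1\leq i\leq k$, put $(x_{i-1},x_i)$ in $R_f$ exactly when $v_i\preceq f$, where $v_i$ is the $i$th letter of $v$.

The formula $\zeta_n$ is false at $x_0$. Indeed, $\beta_\ell$ holds there for all $\ell\in J$, and the path $x_0,\ldots,x_k$ refutes the consequent. It remains to check the second conjunct of the antecedent. Each $u_\ell$ satisfies the disjunct of index $\ell$. If $x_0R_{c'}x_1$, then $x_1$ has no $R_{w'}$-successor, since otherwise $|w|\geq k$ would force $v\preceq w$. So $x_1$ satisfies the disjunct of any index $\ell\notin J$.

Now let $(\bar v,\bar w)\in G$, and suppose that $\square_{\bar w}\psi\rightarrow\square_{\bar v}\psi$ fails at a world $x$ of $M_J$. There is a $\bar v$-path from $x$ to a world $z$ falsifying $\psi$, and there is no $\bar w$-path from $x$ to $z$. The path cannot meet any $u_\ell$, for then its edges would be in every relation, and the loop at $u_\ell$ would stretch it into a $\bar w$-path. So it is a segment of $x_0,\ldots,x_k$. If $(\bar v,\bar w)$ were inert, this segment would itself be a $\bar w$-path. By the minimality of $k$, it follows that $x=x_0$, $z=y_J$ and $|\bar w|\geq2$.

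For each $I\neq J$, there is then a $\bar w$-path from $x_0$ to $y_I$, through any $u_\ell$ with $\ell\in I\setminus J$. So $\psi$ is false at $y_J$ and true at every other $y_I$. These worlds have no successors, so this condition determines $J$ from $\psi$ alone. Hence any set of fewer than $2^n$ instances is true in some $M_J$.\qed
\end{proof}

\begin{theorem}\label{thm:grammar}
Let $G$ be a non-contracting grammar, and let $\Delta_G(N)$ be the maximum of $\delta_G(\phi)$ over the theorems $\phi$ of size at most $N$. If all productions of $G$ are inert, then $\Delta_G(N)=O(N)$. Otherwise $\Delta_G(N)\geq2^{\Omega(N)}$, and if in addition all left sides are single letters, then $\Delta_G(N)=2^{\Theta(N)}$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:inert} and~\ref{lem:active} with Proposition~\ref{prop:inst}.\qed
\end{proof}

Thus $\Delta_G(N)=2^{\Theta(N)}$ for every nonempty finite set of axioms of the form $\lozenge_ap\rightarrow\lozenge_b\lozenge_cp$. The restriction to non-contracting grammars cannot be dropped: for the logic $\K+\lozenge p\leftrightarrow\lozenge\lozenge p$ of~\cite{FG}, a routine argument for transitive logics gives a linear bound.

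\begin{proposition}
If $A=\{a\}$ and $G=\{(a,aa),(aa,a)\}$, then $\delta_G(\phi)\leq2m(\phi)$ for all $\phi\in\K_G$.
\end{proposition}
\begin{proof}
Let $\square\theta\leftrightarrow\square\square\theta$ be true in $M$ for all $\theta\in\Sigma(\phi)$. Let $Z_x=\{\theta\in\Sigma(\phi):x\models\square\theta\}$, and let $xSy$ mean that $y\models\theta\wedge\square\theta$ for all $\theta\in Z_x$. Then $S$ is transitive and contains $R$. Let $xR'y$ mean that $xSu$, $uSu$ and $uSy$ for some $u$. Then $R'$ is transitive, dense and contained in $S$.

Suppose that $\theta\in\Sigma(\phi)$ and $x\not\models\square\theta$. There is an infinite path $x=x_0Rx_1R\ldots$ along which $\square\theta$ is false. The sets $Z_{x_i}$ increase, so $Z_{x_i}=Z_{x_{i+1}}$ for some $i$, and then $x_{i+1}Sx_{i+1}$. Some $R$-successor $y$ of $x_{i+1}$ falsifies $\theta$, and $xR'y$. Hence replacing $R$ by $R'$ preserves the truth of the subformulas of $\phi$, and $\phi$ is true in $M$.\qed
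\end{proof}

\section*{Conclusion}

As a way of producing Frege proofs for $\Kde$ and $\Kdeab$, selective filtration can be improved only in the constant of its exponent, whatever finite set of admissible rules is added. The substitution rule does shorten proofs, but it must be nested $\Omega(n/\log n)$ deep before $\phi_n$ or $\xi_n$ can have proofs of polynomial length. We have no superpolynomial lower bound when nesting is unrestricted. Nor do we know whether the lower bound for admissible rules extends to all the exponential cases of Theorem~\ref{thm:grammar}.

\end{document}
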